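# Cadzow Plug-and-Play Gradient Descent Under Random Sampling: A Sharp Local Stability Threshold for Well-Separated Diracs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cadzow plug-and-play gradient descent (CPGD) estimates $N$ Fourier coefficients of a stream of $K$ Diracs from $L$ irregular low-pass samples. It was introduced with a local contraction guarantee covering every injective forward matrix. We show that this guarantee is incorrect, and that it typically fails for independent uniform sampling times. We consider noiseless data, Diracs separated by $N^{-o(1)}$, a Toeplitz embedding of fixed aspect ratio, and $L$ at least proportional to $N$. Suppose that $K\to\infty$ and that $L/(N\log K)$ has a finite limit. If the limit is below an explicit variational constant, then with probability tending to one the true signal is an unstable fixed point of CPGD. This holds simultaneously for all step sizes in the usual range and all numbers of Cadzow iterations. Above the constant, the true signal is attracting for all these parameters, again with probability tending to one. For square embeddings the constant exceeds $1/2$. For fixed $K$ and fixed $L/N$, we identify the limiting probability of instability, which is positive. By comparison, $2K$ samples almost surely suffice for local convergence when the proximal steps are exact.**

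## I. Introduction

A periodic stream of $K$ Diracs is described by $2K$ numbers. The theory of *finite rate of innovation (FRI)* [1] explains how to compute them from uniform low-pass samples. When the samples are noisy, Blu *et al.* [2] first clean the Fourier coefficients with *Cadzow denoising* [3], which alternates between low-rank and Toeplitz approximations of a matrix built from the data.

For irregular samples, the Fourier coefficients are only known through a forward matrix. Simeoni *et al.* [4] proposed to fit them under a rank constraint by *proximal gradient descent (PGD)*. They replaced the intractable proximal step by Cadzow denoising, and called the result *Cadzow plug-and-play gradient descent (CPGD)*. Their Theorem 3 asserts that CPGD is a local contraction whenever the forward matrix is injective. Their experiments use random sampling times, and favour a square Toeplitz embedding with a bandwidth $N$ equal to the number $L$ of samples.

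The two halves of a CPGD iteration however use different metrics. Cadzow denoising weights each coefficient by the length of its diagonal, as discussed by Zvonarev and Golyandina [5] and by Wang *et al.* [6]. The gradient step does not. In imaging, such mismatches are known to be dangerous. Gavaskar *et al.* [7] gave a $2\times2$ example in which plug-and-play ADMM diverges. Banerjee and Chaudhury [8] studied gradient steps composed with a stochastic matrix. By perturbing its Perron eigenvalue they obtained a stability criterion for small steps, and they also gave an unstable $2\times 2$ example. We borrow the idea of following the eigenvalue $1$ of the denoiser. These examples involve hand-picked matrices, and leave open whether CPGD fails on the inputs it was designed for.

In this paper, we show that it does, and we determine how many samples remove the failure. For independent uniform sampling times and Diracs separated by $N^{-o(1)}$, local stability has a sharp transition at
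$$L=\nu_\alpha^{-1}\,N\log K ,$$
where $\nu_\alpha$ depends only on the aspect ratio $\alpha$ of the embedding. Injectivity, on the other hand, holds as soon as $L\ge N$. The transition is not explained by conditioning either. Bounded condition numbers are guaranteed with order $N\log N$ samples [9], whereas in our regime the condition number diverges on both sides of the threshold. We know of no earlier sampling lower bound for CPGD.

The paper has the following structure:

- Section II linearises CPGD and compares it with exact PGD.
- Section III defines $\nu_\alpha$ and states the main results.
- Section IV derives them from a decoupling of the Diracs, and Section V concludes.

Supporting proofs are collected in Appendices A to D.

## II. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $r(\cdot)$ is the spectral radius. Times belong to $\mathbb R/\mathbb Z$, and $|\theta|$ is the distance from $\theta$ to $0$.

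### A. Irregular Time Sampling and CPGD

Let $N=2M+1$, index $\mathbb C^N$ by $m=-M,\dots,M$, and put $e(\theta):=N^{-1/2}(e^{-2\pi \mathrm i m\theta})_m$. A Dirac stream with distinct locations $t_k$ has Fourier coefficients
$$x_\star=\sum_{k=1}^Kc_k\,e(t_k),\qquad c_k\in\mathbb C\setminus\{0\}.$$
Its low-pass samples at times $\theta_1,\dots,\theta_L$ are $y=Gx_\star$, where $G$ has rows $\sqrt N e(\theta_l)^H$.

For $K\le P\le M$, let $T(x)$ be the $(N-P)\times(P+1)$ Toeplitz matrix with entries $x_{a-b+P-M}$, where $0\le a<N-P$ and $0\le b\le P$. Then
$$\Gamma:=T^*T=\operatorname{diag}(w_m),\qquad w_m=\min(M+1-|m|,P+1),$$
and $T^\dagger=\Gamma^{-1}T^*$ averages along diagonals. Let $\Pi_{\mathcal H_K}$ truncate the singular value decomposition to rank $K$. With step size $\tau$ and $n$ Cadzow iterations, the CPGD update map is
$$U(x):=\big(T^\dagger\Pi_{\mathcal H_K}T\big)^n\big(x-2\tau G^H(Gx-y)\big).\tag{1}$$
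The optional constraint $\|x\|\le\rho$ of [4] is inactive near $x_\star$ when $\rho>\|x_\star\|$, so we omit it.

Let $\beta:=2\|G^HG\|$. We call $(n,\tau)$ *admissible* if $n\ge1$ and $0<\tau\le2/\beta$. This includes all step sizes considered in [4]. We use the normalisation
$$\lambda:=\frac LN,\qquad A:=\frac{G^HG}{L}=\frac1\lambda\sum_{l=1}^Le(\theta_l)e(\theta_l)^H,\qquad \eta:=2\tau L .$$
Admissibility then reads $0<\eta\le2/\|A\|$.

### B. Linearisation

Let $\Pi_c$ and $\Pi_r$ be the orthogonal projections onto the ranges of $T(x_\star)$ and $T(x_\star)^H$. Define
$$\mathcal P(X):=\Pi_cX+X\Pi_r-\Pi_cX\Pi_r,\qquad B:=T^\dagger\mathcal PT,$$
and $V:=\operatorname{span}\{e(t_k),e'(t_k):k\le K\}$.

*Lemma 1 (Linearised CPGD):* The map $U$ fixes $x_\star$ and is smooth near it, with Jacobian
$$J=B^n(I-\eta A).$$
The matrix $B$ is self-adjoint for the inner product weighted by $\Gamma$. Its spectrum lies in $[0,1]$, and $\ker(I-B)=V$.

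If $r(J)<1$, all orbits starting near $x_\star$ converge to it linearly. If $r(J)>1$, there is a neighbourhood of $x_\star$ which almost every orbit starting in it leaves.

*Proof:* See Appendix A. ■

We call $x_\star$ *attracting* in the first case and *unstable* in the second.

### C. Exact and Inexact Proximal Steps

Exact PGD replaces the denoiser in (1) by the Euclidean projection onto $\{x:\operatorname{rank}T(x)\le K\}$. It needs very few samples to converge locally.

*Proposition 1 (Exact PGD):* Let $L\ge2K$ sampling times be independent and uniform. Almost surely, $x_\star$ is attracting for exact PGD for every $0<\tau<2/\beta$.

*Proof:* See Appendix A. ■

Any instability found below is therefore caused by the plug-and-play substitution. The smallest possible instance already shows the mechanism.

*Example (Three Samples):* Take $K=P=M=1$ and $t_1=0$. Sample at $1/2$ and $\pm\theta$, where $\cos2\pi\theta=-3/4$. Then $G$ is invertible. Here $\mathcal P$ preserves Toeplitz matrices, so $B$ is the $\Gamma$-orthogonal projection onto $V$. For $v=(1,1,1)^\top$, the vector $G^HGv$ is even in $m$, we have $v^\top\Gamma v=4$, and
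$$v^\top\Gamma G^HGv=\sum_{l=1}^3(2+2\cos2\pi\theta_l)(1+2\cos2\pi\theta_l)=-\tfrac12 .$$
Hence $Jv=(1+\tau/4)v$ for all $n\ge1$ and $\tau>0$.

Each sample contributes the product of a Fejér kernel and a Dirichlet kernel. A sample on a negative lobe of the latter pushes the amplitude in the wrong direction.

*Remark (On the Guarantee in [4]):* The example contradicts the local contraction asserted in [4, Theorem 3]. The proof of Lemma B.1 there deduces a lower bound on $2\tau\lambda_{\min}(G^HG)$ from the same bound on $2\tau\lambda_{\max}(G^HG)$, which is not valid.

## III. The Sampling Threshold

From now on we fix $\alpha\in(0,1/2]$ and take $P=\lfloor\alpha N\rfloor$. The square embedding $P=M$ corresponds to $\alpha=1/2$.

### A. A Poisson Model for One Dirac

Let $D(s):=\sin(\pi s)/(\pi s)$ and $F(s):=D(\alpha s)D((1-\alpha)s)$, and put
$$d(s):=\begin{bmatrix}D(s)\\D'(s)\end{bmatrix},\qquad f(s):=\begin{bmatrix}F(s)\\F'(s)/|F''(0)|\end{bmatrix}.$$
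Then $fd^\top=O(|s|^{-3})$ at infinity, and Parseval's identity gives $\int_{\mathbb R} fd^\top=I$. For a Poisson process $\Xi$ of intensity $\lambda$ on $\mathbb R$, define
$$\mathsf Z_\lambda:=\frac1\lambda\sum_{s\in\Xi}f(s)d(s)^\top,\qquad \mathsf S_\lambda:=\frac1\lambda\sum_{s\in\Xi}\frac1{(1+|s|)^{2}} .$$

Let $\mathcal S$ be the set of real $2\times2$ matrices whose eigenvalues both have positive real part. Equivalently, their trace and determinant are positive. Let $\mathcal U$ be the set of those having an eigenvalue with negative real part. Put $p_\alpha(\lambda):=\mathbb P(\mathsf Z_\lambda\in\mathcal U)$ and
$$\nu_\alpha:=\min\left\{\sup_{b\in\mathbb R}\int_{\mathbb R}\big(1-e^{b\,f^\top d}\big),\ \ \inf_{\substack{a\in\mathbb R^2\\ \|a\|=1}}\ \sup_{b\in\mathbb R^2}\int_{\mathbb R}\big(1-e^{(b^\top f)(a^\top d)}\big)\right\}.\tag{2}$$
Finally, for real $2\times2$ matrices $\Theta$ and $Z$, let
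$$\Lambda(\Theta):=\int_{\mathbb R}\big(e^{f^\top\Theta d}-1\big),\qquad\Lambda^*(Z):=\sup_\Theta\big\{\operatorname{tr}(\Theta^\top Z)-\Lambda(\Theta)\big\}.$$

*Proposition 2 (The Poisson Model):*

1) The function $\Lambda^*$ is finite and continuous, with compact sublevel sets. As $\lambda\to\infty$, $\mathsf Z_\lambda$ satisfies the large deviation principle with speed $\lambda$ and rate $\Lambda^*$.
2) We have $\inf_{\mathcal U}\Lambda^*=\min_{\mathcal S^c}\Lambda^*=\nu_\alpha\in(0,\infty)$. In particular, $p_\alpha(\lambda)=e^{-(\nu_\alpha+o(1))\lambda}$.
3) For every $\lambda>0$, we have $\mathsf Z_\lambda\in\mathcal S\cup\mathcal U$ almost surely, and $\mathbb P(\operatorname{tr}\mathsf Z_\lambda<-1)>0$. In particular, $p_\alpha(\lambda)>0$.
4) We have $\nu_{1/2}<2$, and $\nu_\alpha\to\infty$ as $\alpha\to0$.

*Proof:* See Appendix B. ■

### B. Main Results

We let $N\to\infty$, allowing $K$, $L$ and the signal to depend on $N$. The sampling times are independent and uniform. Let $\Delta:=\min_{j\ne k}|t_j-t_k|$, with $\Delta:=1$ if $K=1$. We assume that
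$$\log(1/\Delta)=o(\log N).\tag{3}$$
This implies $K=N^{o(1)}$. Conversely, $N^{o(1)}$ independent uniform locations satisfy (3) in probability. The nonzero amplitudes are arbitrary.

*Theorem 1 (Sharp Threshold):* Assume (3), $K\to\infty$, $\liminf L/N>0$, and
$$\frac{L}{N\log K}\to\ell\in[0,\infty).$$

1) If $\ell<1/\nu_\alpha$, there is $c>0$ such that, with probability tending to one, $r(J)\ge1+c\eta$ for all admissible $(n,\tau)$.
2) If $\ell>1/\nu_\alpha$, there is $c>0$ such that, with probability tending to one, $r(J)\le1-c\eta$ for all admissible $(n,\tau)$.

In particular, for square embeddings, $\frac12N\log K$ samples are not enough.

*Theorem 2 (Fixed Number of Diracs):* Assume (3), let $K$ be fixed, and let $L/N\to\lambda_0\in(0,\infty)$. The probability that $x_\star$ is attracting for all admissible $(n,\tau)$ tends to $(1-p_\alpha(\lambda_0))^K$. The probability that it is unstable for all admissible $(n,\tau)$ tends to $1-(1-p_\alpha(\lambda_0))^K>0$.

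With $L=N$, the forward matrix is almost surely invertible. Yet the limiting probability that some admissible tuning makes $x_\star$ attracting decays exponentially in $K$.

*Remark (Polynomial Separation):* Theorem 1 holds along every sequence satisfying its hypotheses. A diagonal argument therefore gives the following form. For each $\varepsilon>0$ there are $a>0$ and $K_0$ such that, whenever
$$K\ge K_0,\qquad\Delta\ge N^{-a},\qquad N\le L\le(1-\varepsilon)\nu_\alpha^{-1}N\log K,$$
the signal is unstable for all admissible parameters with probability at least $1-\varepsilon$.

*Remark (Noise):* The Jacobian of $U$ is continuous in $(x,y)$. If $x_\star$ is unstable, there is hence a ball around it in which every fixed point is unstable, for all sufficiently small noise.

*Remark (Aspect Ratio):* Every fixed $\alpha$ requires order $N\log K$ samples. By Proposition 2, however, the constant tends to zero with $\alpha$. For local stability, the square embedding recommended in [4] is therefore not the best choice.

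## IV. Decoupling the Diracs

### A. Reduction to $2\times2$ Matrices

Let $\Phi_k\in\mathbb C^{N\times2}$ have rows $N^{-1/2}e^{-2\pi \mathrm imt_k}\,[\,1,\ 2\pi \mathrm im/N\,]$. Put $\Psi_k:=\Gamma\Phi_k(\Phi_k^H\Gamma\Phi_k)^{-1}$ and $\omega(\theta):=(1+N|\theta|)^{-1}$. To the $k$-th Dirac we attach
$$Z_k:=\Psi_k^HA\Phi_k,\qquad S_k:=\frac1\lambda\sum_{l=1}^L\omega(\theta_l-t_k)^2 .$$
The number $S_k$ measures the sampling density near $t_k$. We call a sequence of sample sets *regular* if $\lambda$ is bounded away from zero and the following hold.

- **(R1)** Every arc of length $1/N$ contains at most $2\log^2N$ samples.
- **(R2)** We have $\|A\|\to\infty$ and $\sigma:=(\max_kS_k/\|A\|)^{1/2}\to0$.

Condition (R2) says that the densest clusters of samples, which limit the step size, are much denser than those near the Diracs.

*Proposition 3 (Stability Criterion):* Assume (3) and regularity, and fix $c,C_0>0$. For large $N$, the following hold for all admissible $(n,\tau)$.

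1) If, for some $k$, $S_k\le C_0$ and $Z_k$ has an eigenvalue with real part at most $-c$, then $r(J)\ge1+c\eta/2$.
2) If, for every $k$, $S_k\le C_0$ and both eigenvalues of $Z_k$ have real part at least $c$, then $r(J)\le1-c\eta/2$.

*Proof:* See Appendix C. ■

*Proposition 4 (Poisson Approximation):* Assume (3), $\liminf\lambda>0$ and $\lambda=o(\log N)$. Then (R1) holds with probability tending to one, and (R2) holds in probability. Moreover, the samples can be coupled with independent copies $(\mathsf Z^{(k)},\mathsf S^{(k)})$ of $(\mathsf Z_\lambda,\mathsf S_\lambda)$ so that, in probability,
$$\max_{k\le K}\big(\|Z_k-\mathsf Z^{(k)}\|+|S_k-\mathsf S^{(k)}|\big)\to0 .$$

*Proof:* See Appendix D. ■

### B. Proofs of the Main Results

In both theorems $\lambda=o(\log N)$, so Proposition 4 applies. We work on events of probability tending to one on which its limits hold at a deterministic rate. Proposition 3 is available on these events.

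Note that $\|\mathsf Z_\lambda\|$ is at most a constant times $\mathsf S_\lambda$. Also $\mathbb E e^{\lambda\mathsf S_\lambda}\le e^{2e\lambda}$, because $e^u-1\le eu$ on $[0,1]$. Hence
$$\mathbb P(\mathsf S_\lambda\ge C_0)\le e^{-(C_0-2e)\lambda}.\tag{4}$$
Finally, the law of $(\mathsf Z_\lambda,\mathsf S_\lambda)$ is weakly continuous in $\lambda$, as is seen by thinning a common Poisson process.

*Proof of Theorem 1:* Suppose that $\ell\nu_\alpha<1$. Let $\mathcal O$ be the open set of matrices having an eigenvalue with real part below $-c_0$. By Proposition 2, we can fix $c_0\in(0,1/2]$ so that $\nu':=\inf_{\mathcal O}\Lambda^*$ satisfies $\ell\nu'<1$. It suffices to treat subsequences along which $\lambda$ converges in $(0,\infty]$. We claim that along each of them, for some $C_0$,
$$K\,\mathbb P(\mathsf Z_\lambda\in\mathcal O,\ \mathsf S_\lambda<C_0)\to\infty.\tag{5}$$

If the limit of $\lambda$ is finite, the probability stays bounded away from zero for large $C_0$. This follows from part 3 of Proposition 2 and weak continuity. If $\lambda\to\infty$, take $C_0=\nu'+2e+1$. The large deviation lower bound and (4) show that the probability is at least $e^{-(\nu'+o(1))\lambda}=K^{-\ell\nu'-o(1)}$. This proves (5).

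By independence, with probability tending to one, some copy satisfies the event in (5). For that index $S_k\le C_0+1$, and $Z_k$ has an eigenvalue with real part at most $-c_0/2$. Proposition 3 gives $r(J)\ge1+c_0\eta/4$.

Suppose now that $\ell\nu_\alpha>1$, so that $\lambda\to\infty$. Fix $\nu'\in(1/\ell,\nu_\alpha)$. Then $\mathcal K:=\{\Lambda^*\le\nu'\}$ is a compact subset of $\mathcal S$. Take $C_0=\nu'+2e$. By the large deviation upper bound and (4), the probability that some copy has $\mathsf Z^{(k)}\notin\mathcal K$ or $\mathsf S^{(k)}\ge C_0$ is at most
$$Ke^{-(\nu'-o(1))\lambda}=K^{1-\ell\nu'+o(1)}\to0 .$$
On $\mathcal K$, the real parts of the eigenvalues are bounded below by a positive constant. Part 2 of Proposition 3 concludes. ■

*Proof of Theorem 2:* Fix $\varepsilon>0$. By part 3 of Proposition 2, there are $c,C_0>0$ such that, with probability above $1-\varepsilon/K$, we have $\mathsf S_{\lambda_0}<C_0$ and both eigenvalues of $\mathsf Z_{\lambda_0}$ have real parts of modulus above $c$.

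We now use weak continuity and Propositions 3 and 4. Outside an event of probability at most $\varepsilon+o(1)$, one of two cases occurs. Either all $\mathsf Z^{(k)}$ lie in $\mathcal S$, and $x_\star$ is attracting for all admissible parameters. Or some $\mathsf Z^{(k)}$ lies in $\mathcal U$, and $x_\star$ is unstable for all of them. The probability that all copies lie in $\mathcal S$ tends to $(1-p_\alpha(\lambda_0))^K$. Let $\varepsilon\to0$. ■

## V. Conclusion

Injectivity of the forward matrix does not make CPGD locally convergent. For independent uniform samples and Diracs separated by $N^{-o(1)}$, the transition to local stability occurs at $\nu_\alpha^{-1}N\log K$ samples. Neither an admissible change of step size nor additional Cadzow iterations can move it, although exact PGD converges locally from $2K$ samples.

Our results are local and asymptotic. They do not cover bandwidths proportional to $K$, nor sampling times with an imposed minimum spacing. In particular, they do not contradict the simulations of [4], which impose such a spacing. Both extensions remain open.

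## Appendix A
## Proofs of Lemma 1 and Proposition 1

We use the following fact [10]. The nearest-point projection onto a smooth submanifold is smooth near each point of the submanifold. Its derivative at that point is the orthogonal projection onto the tangent space.

*Proof of Lemma 1:* The matrix $T(x_\star)$ has rank $K$, and $\mathcal P$ is the orthogonal projection onto the tangent space of the rank-$K$ matrices there. This gives the formula for $J$. The identity $x^H\Gamma Bx=\|\mathcal PT(x)\|_F^2$ gives self-adjointness and the location of the spectrum.

It also shows that $Bx=x$ if and only if $g^HT(x)h=0$ for all $g\in\ker\Pi_c$ and $h\in\ker\Pi_r$. This expression pairs $x$ with the coefficients of
$$z^{P-M}\Big(\sum_a\bar g_az^a\Big)\Big(\sum_bh_bz^{-b}\Big).$$
The only constraint on the two factors is that they vanish at each $z_k=e^{-2\pi \mathrm it_k}$. The products thus span all Laurent polynomials with exponents in $[-M,M]$ and double zeros at the $z_k$. The annihilator of that space is $V$.

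If $r(J)<1$, then $U$ is a local contraction in a suitable norm. If $r(J)>1$, split $\mathbb C^N=E_+\oplus E_-$ according to whether eigenvalues have modulus above $1$ or not. Choose norms and $1<a<b$ such that $J$ expands $E_+$ by at least $b$ and $E_-$ by at most $a$. Use their maximum on $\mathbb C^N$. On a small closed ball around $x_\star$, the map $U-J$ is $\varepsilon$-Lipschitz with $a+\varepsilon<b-\varepsilon$.

Consider the difference $\delta$ of two orbits staying in this ball. The inequality $\|\delta_+\|\ge\|\delta_-\|$ is preserved by each iteration, and it forces $\|\delta_+\|$ to grow by the factor $b-\varepsilon>1$. Each translate of $E_+$ therefore contains at most one point whose orbit stays in the ball. These points form a closed set, which is null by Fubini's theorem. ■

*Proof of Proposition 1:* Near $x_\star$, all contiguous $K\times K$ minors of $T(x)$ are nonzero, by the Vandermonde factorisation of $T(x_\star)$. If $\operatorname{rank}T(x)\le K$, the vanishing of the contiguous $(K+1)\times(K+1)$ minors then determines $x$ recursively from its first $2K$ entries.

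These entries are also local coordinates for the vectors $(\sum_kc_kz_k^m)_m$ with complex $c_k,z_k$, since confluent Vandermonde matrices are invertible. The feasible set is hence locally a manifold with tangent space $V$. The Jacobian of exact PGD is $\Pi_V(I-\eta A)$, with $\Pi_V$ the orthogonal projection onto $V$.

For $\eta\|A\|<2$, its spectral radius is below $1$ as soon as $G$ is injective on $V$. This holds almost surely. Indeed, the determinant of $2K$ linearly independent trigonometric polynomials at $2K$ points is a nonzero analytic function of those points. ■

## Appendix B
## Proof of Proposition 2

*Part 1:* We first show that $f^\top\Theta d$ takes both signs whenever $\Theta\neq0$. Let $\varphi(s):=\sin(\alpha\pi s)\sin((1-\alpha)\pi s)$. As $|s|\to\infty$,
$$s^3f(s)^\top\Theta d(s)=\varphi(s)p_1(s)+\varphi'(s)p_2(s)+O(1/|s|),$$
where $p_1,p_2\in\operatorname{span}\{\sin\pi s,\cos\pi s\}$ are not both zero.

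If $\varphi p_1+\varphi'p_2$ vanished identically, then $p_2\ne0$ and $\varphi'/\varphi=-p_1/p_2$ would be $1$-periodic. But $\varphi'/\varphi$ has a pole at $0$ and none at $1$. So $\varphi p_1+\varphi'p_2$ is a nonzero almost periodic function. It returns close to a given nonzero value at arbitrarily large positive and negative $s$. Since $s^3$ is odd, both signs occur.

By compactness, $\int(f^\top\Theta d)_+^2\ge c\|\Theta\|_F^2$ for some $c>0$. The inequality $e^u-1\ge u+u_+^2/2$ gives
$$\Lambda(\Theta)\ge\operatorname{tr}\Theta+c\|\Theta\|_F^2/2 .$$
The convex function $\Lambda^*$ is thus finite, and hence continuous. Since $\Lambda$ is finite and differentiable everywhere, $\Lambda^*$ has compact sublevel sets and vanishes only at $\nabla\Lambda(0)=I$.

Campbell's formula gives $\log\mathbb E\exp(\lambda\operatorname{tr}(\Theta^\top\mathsf Z_\lambda))=\lambda\Lambda(\Theta)$. For such a $\Lambda$, the Gärtner–Ellis theorem [11, Theorem 2.3.6] states that $\lambda^{-1}\log\mathbb P(\mathsf Z_\lambda\in\mathcal O)$ is asymptotically at least $-\inf_{\mathcal O}\Lambda^*$ for open $\mathcal O$, and at most that value for closed $\mathcal O$.

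*Part 2:* The set $\mathcal S^c$ is the closure of $\mathcal U$ and does not contain $I$. The two infima are therefore equal, attained on $\mathcal S^c$, positive and finite.

A segment from $I$ to a point of $\mathcal S^c$ meets the set $\{\operatorname{tr}Z=0\}\cup\{\det Z=0\}\subset\mathcal S^c$. By convexity, it suffices to minimise over this set. It is the union of the subspaces $\{\operatorname{tr}Z=0\}$ and $\{Za=0\}$, $\|a\|=1$. Their orthogonal complements are $\{bI\}$ and $\{ba^\top\}$. As $\Lambda^*$ is finite, Fenchel duality gives $\inf_{\mathcal L}\Lambda^*=\sup_{\mathcal L^\perp}(-\Lambda)$ for every subspace $\mathcal L$. This yields (2).

*Part 3:* By Part 1, $f^\top d$ is below a negative constant on some interval. With positive probability, that interval receives any prescribed number of points, independently of the rest of the process. Hence $\mathbb P(\operatorname{tr}\mathsf Z_\lambda<-1)>0$.

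A matrix outside $\mathcal S\cup\mathcal U$ has zero trace or zero determinant. Condition on there being at least two points in a bounded interval, and on all of $\Xi$ except two randomly chosen points of that interval. Then
$$\lambda\mathsf Z_\lambda=Z'+f(s)d(s)^\top+f(s')d(s')^\top,$$
with $s,s'$ independent and uniform. The trace is a nonconstant analytic function of $(s,s')$. The determinant is the analytic function
$$\det Z'+\psi(s)+\psi(s')+\det[f(s)\ f(s')]\,\det[d(s)\ d(s')],$$
where $\psi=d^\top\operatorname{adj}(Z')f$.

Suppose that it vanishes identically. Sending both variables, and then only one, to infinity gives $\det Z'=0$ and $\psi=0$. The last product then vanishes identically. This is impossible, since the components of $f$, and those of $d$, are linearly independent and analytic. Both zero sets are thus null. It remains to let the interval grow to $\mathbb R$.

*Part 4:* For $\alpha=1/2$, we have $F(s)D(s)=2(1-\cos\pi s)\sin(\pi s)/(\pi s)^3$. On each interval $[2j-1,2j+1]$, $j\ge1$, the numerator is odd about $2j$ and negative to the left of it. Hence $\int_1^\infty FD<0$, and so $\int_{s_0}^\infty FD<0$ for some $s_0\in(0,1)$.

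The matrix $Z=\int_{|s|>s_0}fd^\top$ is diagonal by parity, and therefore lies in $\mathcal U$. Writing $u=f^\top\Theta d$, we get
$$\operatorname{tr}(\Theta^\top Z)-\Lambda(\Theta)=\int_{|s|>s_0}(1+u-e^u)+\int_{|s|\le s_0}(1-e^u)\le2s_0 .$$
Thus $\nu_{1/2}\le2s_0<2$.

As $\alpha\to0$, $f$ converges pointwise to $f_0=(D,\,3D'/\pi^2)^\top$, and $\|f(s)\|\le C/(1+|s|)$ uniformly in $\alpha$. In (2), take $b=-t$ and $b=-t(a_1,\pi^2a_2/3)^\top$ respectively, with $t>0$. By dominated convergence the integrals tend, uniformly in $a$, to
$$\int\big(1-e^{-t(D^2+3D'^2/\pi^2)}\big)\qquad\text{and}\qquad\int\big(1-e^{-t(a^\top d)^2}\big).$$
Both increase to infinity with $t$, uniformly in $a$ by compactness. Hence $\nu_\alpha\to\infty$. ■

## Appendix C
## Proof of Proposition 3

The proof uses three lemmas. They treat a single Dirac, the superposition of several Diracs, and the eigenvalue equation of $J$.

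Constants $C$ do not depend on $N$, $k$, $n$ or $\tau$. We write $X\approx Y$ if $\|X-Y\|\le N^{-1/2+o(1)}$, uniformly in all indices and parameters. This relation survives sums of $N^{o(1)}$ terms and multiplication by matrices of norm $N^{o(1)}$.

Consider a real sequence $(a_m)$ of length at most $N$, made of a bounded number of monotone pieces. Summation by parts gives
$$\Big|\sum_ma_me^{2\pi \mathrm im\theta}\Big|\le CN\omega(\theta)\max_m|a_m|.\tag{C.1}$$

We say that a matrix $X$ with $N$ rows is *localised at $t_k$* if $\|X^He(\theta)\|\le C\omega(\theta-t_k)$ for all $\theta$. Expanding in the orthonormal basis $e(l/N)$ shows that $\|X\|\le C$. The definition of $A$ and the bound $\eta\le2/\|A\|$ give
$$\|A^{1/2}X\|^2\le CS_k,\qquad\|\eta AX\|\le C\sigma.\tag{C.2}$$

By (R1), $\sum_l\omega(\theta_l-t)\le C\log^3N$ for every $t$. The Schur test on the Gram matrix of the $e(\theta_l)$ then yields $\|A\|\le C\log^3N$. For $j\ne k$, we also have
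$$\omega(\theta-t_j)\,\omega(\theta-t_k)\le\frac2{N\Delta}\big(\omega(\theta-t_j)+\omega(\theta-t_k)\big).$$
Sum this over the samples, or over the grid $l/N$. For $X$ and $Y$ localised at different Diracs, we obtain
$$X^HAY\approx0,\qquad X^HY\approx0.\tag{C.3}$$

Let $B_k$ be the matrix $B$ associated with a single Dirac at $t_k$. Put $Q_k:=\Phi_k\Psi_k^H$ and $R_k:=B_k-Q_k$.

*Lemma C.1 (One Dirac):* The matrices $\Phi_k$, $\Psi_k$, $R_k$ and $R_k^H$ are localised at $t_k$. There is $q\in(0,1)$, depending only on $\alpha$, such that $\|R_k^j\|\le Cq^j$ for all $j\ge1$ and all large $N$.

*Proof:* By modulation we may take $t_k=0$. The matrix $\Phi_k^H\Gamma\Phi_k/N$ converges to a positive diagonal matrix. By (C.1), $\Phi_k$ and $\Psi_k$ are localised, and hence so are $Q_k$ and $Q_k^H$.

Here $\mathcal P$ adds the row and column averages and subtracts the overall average. Let $\mathcal I_m$ and $\mathcal J_m$ be the sets of rows and columns met by the diagonal carrying $x_m$. They are intervals of $w_m$ integers, whose endpoints are piecewise affine in $m$. We have
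$$(B_k)_{mm'}=\frac{|\mathcal I_m\cap\mathcal I_{m'}|}{(P+1)w_m}+\frac{|\mathcal J_m\cap\mathcal J_{m'}|}{(N-P)w_m}-\frac{w_{m'}}{(P+1)(N-P)}.$$
Each of the three fractions is at most
$$CN^{-1}\min(1,w_{m'}/w_m).\tag{C.4}$$
In either index, each consists of a bounded number of ratios of affine functions, and hence of monotone pieces. By (C.1), $B_k$ and $B_k^H$ are localised.

By (C.4), the symmetric matrix $\Gamma^{1/2}B_k\Gamma^{-1/2}$ has entries $O(1/N)$. View it as an integral operator on $L^2[-\frac12,\frac12]$, with a kernel that is constant on squares of side $1/N$. These kernels converge boundedly and almost everywhere. The operators therefore converge in Hilbert–Schmidt norm, and the formula above identifies the limit as $\iota^*\mathcal P_\infty\iota$. Here
$$(\iota g)(a,b)=(g/\sqrt w)(a-b),\qquad w(\xi):=\min(\tfrac12-|\xi|,\alpha),$$
is an isometry into $L^2$ of the centred rectangle with sides $1-\alpha$ and $\alpha$. The operator $\mathcal P_\infty$ is the orthogonal projection onto functions of the form $g_1(a)+g_2(b)$.

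A fixed vector of the limit satisfies $\iota g=g_1(a)+g_2(b)$. Applying $\partial_a\partial_b$ in the sense of distributions shows that $g/\sqrt w$ is affine. The limit is compact, so its third eigenvalue is below $1$. For large $N$, the third eigenvalue of $B_k$ is thus at most some fixed $q<1$.

Now write $R_k^j=B_k\,R_k^{j-1}(I-Q_k)$. The factor $R_k^{j-1}(I-Q_k)$ has norm at most $q^{j-1}$ in the $\Gamma$-metric. Bounding the minimum in (C.4) by $(w_{m'}/w_m)^{1/4}$ gives
$$\|B_k\Gamma^{-1/2}\|_F^2\le CN^{-2}\Big(\sum_mw_m^{-1/2}\Big)^2\le C/N .$$
Since $\|\Gamma^{1/2}\|\le\sqrt N$, the bound on $\|R_k^j\|$ follows. ■

Put $\Phi:=[\Phi_1\cdots\Phi_K]$, $\Psi:=\Gamma\Phi(\Phi^H\Gamma\Phi)^{-1}$, $Q:=\Phi\Psi^H$ and $R:=B-Q$. By Lemma 1,
$$B^n=Q+R^n,\qquad R\Phi=0,\qquad\Psi^HR=0 .$$
Fix $q<q_1<q_2<1$. For $|\mu|\ge q_2$, define
$$W:=\sum_{j\ge1}\mu^{-j}R^{nj},\qquad W_k:=\sum_{j\ge1}\mu^{-j}R_k^{nj}.$$
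By Lemma C.1, $W_k$ and $W_k^H$ are localised at $t_k$, uniformly in $n$ and $\mu$.

We will use the following inversion rule twice. Suppose that $X\approx\sum_kX_k$, that $X_jX_k\approx0$ for $j\neq k$, and that $X_k$ and $(I+X_k)^{-1}$ are uniformly bounded. Then $I+X$ is invertible, and
$$(I+X)^{-1}\approx I-\sum_kX_k(I+X_k)^{-1}.\tag{C.5}$$
Indeed, multiplying the right-hand side on the left by $I+X$ gives a matrix $\approx I$.

*Lemma C.2 (Superposition):* We have $\Psi\approx[\Psi_1\cdots\Psi_K]$. The series defining $W$ converges, and $W\approx\sum_kW_k$.

*Proof:* By (C.1), the off-diagonal blocks of $\Phi^H\Gamma\Phi/N$ are $O(1/(N\Delta))$. This gives the first claim, and also $Q\approx\sum_kQ_k$.

Write $T(e(t_k))$ as a multiple of $u_kv_k^H$, with unit vectors $u_k,v_k$. For $j\neq k$, both $u_j^Hu_k$ and $v_j^Hv_k$ are $O(1/(N\Delta))$. Let $\mathcal P_k$ be the tangent projection for the $k$-th Dirac alone. Up to an operator of norm $N^{-1+o(1)}$,
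$$\mathcal P(X)=\sum_k\mathcal P_k(X)-\sum_{j\ne k}u_ju_j^HXv_kv_k^H .$$
The error contributes $\approx0$ to $B$, since $\|T^\dagger\|\|T\|\le\sqrt N$.

A cross term contributes $\Gamma^{-1}gg^H$, with $g=T^*(u_jv_k^H)$. The entries of $g$ are geometric sums of size $O(1/(N\Delta))$, so $\|g\|^2\le C/(N\Delta^2)$. Hence $B\approx\sum_kB_k$ and $R\approx\sum_kR_k$.

For $|z|\ge q_1$, Lemma C.1 and (C.3) allow us to apply (C.5) with $X=-R/z$ and $X_k=-R_k/z$. We obtain $r(R)<q_1$ and
$$(I-R/z)^{-1}-I\approx\sum_k\big[(I-R_k/z)^{-1}-I\big].$$
Cauchy's estimate on $|z|=q_1$ gives $\|R^j-\sum_kR_k^j\|\le q_1^jN^{-1/2+o(1)}$ for all $j\ge1$. Summing the series proves the lemma. ■

*Lemma C.3 (Reduced Eigenvalue Equation):* Let $\mu=1+\eta\zeta$ with $|\mu|\ge q_2$. Then $\mu$ is an eigenvalue of $J$ if and only if the $2K\times2K$ matrix
$$H(\zeta):=\zeta I+\Psi^H(I+\eta AW)^{-1}A\Phi$$
is singular. Moreover, $H\approx\operatorname{diag}(H_1,\dots,H_K)$, where
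$$H_k(\zeta)=\zeta I+Z_k-E_k(\mu),\qquad\|Z_k\|\le CS_k,\qquad\|E_k(\mu)\|\le C\sigma S_k .$$
All these matrices are analytic for $|\mu|>q_2$.

*Proof:* Put $X_k:=\eta AW_k$. By (C.2) and (C.3), $\|X_k\|\le C\sigma\to0$ and $X_jX_k\approx0$ for $j\ne k$. So (C.5) applies to $X=\eta AW$, and $H$ is well defined.

Write $x=\Phi v+x'$ with $\Psi^Hx'=0$. Applying $\Psi^H$ and $I-Q$ to the equation $Jx=\mu x$ turns it into
$$\zeta v+\Psi^HAx=0,\qquad x'=-\eta WAx .$$
For each $v$, the second equation has exactly one solution, determined by $Ax=(I+\eta AW)^{-1}A\Phi v$. The first equation then reads $H(\zeta)v=0$.

Insert (C.5) and Lemma C.2 into $H$. The $(j,k)$ block of $H-\zeta I$ is
$$\approx\Psi_j^HA\Phi_k-\sum_h\Psi_j^HX_h(I+X_h)^{-1}A\Phi_k .$$
By (C.3), the term indexed by $h$ is negligible unless $h=j$. Since $X_h$ commutes with $(I+X_h)^{-1}$, it is also negligible unless $h=k$. The first term is negligible unless $j=k$. We are left with $Z_k-E_k$ on the diagonal, where
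$$E_k=(\Psi_k^HAW_k)(I+X_k)^{-1}(\eta A\Phi_k).$$
The bounds follow from (C.2). ■

We can now prove Proposition 3. By (R2), we have $\eta\to0$ and $\eta S_k\le2\sigma^2\to0$, uniformly.

*Stable case:* Here $H(\zeta)=\zeta I+\operatorname{diag}(Z_k)+o(1)$, with uniformly bounded $2\times2$ blocks. If $H(\zeta)$ is singular, then $-\zeta$ is within $o(1)$ of an eigenvalue of some $Z_k$. Thus $\zeta$ is bounded and $\operatorname{Re}\zeta\le-c+o(1)$, which gives $|1+\eta\zeta|\le1-c\eta/2$. The remaining eigenvalues of $J$ have modulus below $q_2\le1-c\eta/2$.

*Unstable case:* Let $k_0$ be the given index, and let $-\zeta_0$ be the given eigenvalue, so that $\operatorname{Re}\zeta_0\ge c$ and $|\zeta_0|\le C$. The other blocks may be large and far from normal. We must find a contour around $\zeta_0$ on which none of them is nearly singular.

On the disc $\mathbb D=\{|\zeta-\zeta_0|\le c/2\}$ we have $|\mu|>1$. Cauchy's estimates for $E_k$ give
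$$H_k'=I+O(\eta\sigma S_k),\qquad H_k''=O(\eta^2\sigma S_k),\qquad\|H_k\|\le C(1+S_k).$$
So $g_k:=\det H_k$ satisfies, uniformly on $\mathbb D$ and in $k$,
$$g_k''=2\det H_k'+\operatorname{tr}\big(\operatorname{adj}(H_k)H_k''\big)=2+o(1).$$
A second divided difference is an average of $g_k''/2$ over the convex hull of its nodes. On $\mathbb D$, it therefore equals $1+o(1)$.

Let $\delta:=c/(20K)$. The set $\{\zeta\in\mathbb D:|g_k(\zeta)|\le\delta^2/9\}$ cannot contain three points at mutual distances at least $\delta$. Their divided difference would otherwise have modulus at most $1/3$. This set is thus covered by two discs of radius $\delta$.

The diameters of these $2K$ discs add up to $c/5$. Some circle centred at $\zeta_0$, with radius in $[c/4,c/2]$, therefore avoids them all. On this circle,
$$\|H_k^{-1}\|=\|H_k\|/|g_k|\le N^{o(1)}\qquad\text{for every }k .$$
By Lemma C.3, every matrix on the segment from $\operatorname{diag}(H_k)$ to $H$ is invertible there. By the argument principle, $\det H$ and $\prod_kg_k$ have the same number of zeros inside the circle.

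Since $S_{k_0}\le C_0$, the function $g_{k_0}$ differs by $o(1)$ from the monic quadratic $\det(\zeta I+Z_{k_0})$, which vanishes at $\zeta_0$. On one of the circles of radius $c/10$ or $c/5$ around $\zeta_0$, this quadratic has modulus at least $c^2/200$. By Rouché's theorem, $g_{k_0}$ has a zero within $c/5$ of $\zeta_0$.

Hence $\det H$ has a zero $\zeta\in\mathbb D$. The corresponding eigenvalue of $J$ has modulus $|1+\eta\zeta|\ge1+c\eta/2$. ■

## Appendix D
## Proof of Proposition 4

*Regularity:* Divide the circle into $N$ equal cells. A given cell contains at least $j$ samples with probability at most $(e\lambda/j)^j$. A union bound with $j=\lceil\log^2N\rceil$ gives (R1).

Let $h>\lambda$ solve $h\log(h/\lambda)=\frac14\log N$. Then $h/\lambda\to\infty$, $h\to\infty$ and $h=o(\log N)$. A given cell contains exactly $j=\lceil h\rceil$ samples with probability at least
$$(\lambda/j)^je^{-2\lambda}=N^{-1/4-o(1)} .$$
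Multinomial counts are negatively associated [12]. The probability that all counts are below $j$ is hence at most the product of the individual probabilities, which tends to zero. Testing $A$ on $e(\theta)$, with $\theta$ the centre of a cell holding at least $h$ samples, gives $\|A\|\ge4h/(\pi^2\lambda)\to\infty$.

For $b\ge0$, the bounds $e^{b\omega^2}-1\le e^b\omega^2$ and $\int\omega^2\le2/N$ give $\mathbb Ee^{b\lambda S_k}\le\exp(2\lambda e^b)$. Take $b=\frac12\log(h/\lambda)$. For every fixed $\varepsilon>0$,
$$\mathbb P(\lambda S_k>\varepsilon h)\le\exp\Big(-\frac\varepsilon8\log N+2\sqrt{\lambda h}\Big)=N^{-\varepsilon/8+o(1)}.$$
A union bound over the $K=N^{o(1)}$ Diracs proves (R2).

*Coupling:* The function $w(\xi)=\min(\frac12-|\xi|,\alpha)$ is the convolution of the indicators of centred intervals of lengths $\alpha$ and $1-\alpha$. Its Fourier transform is $\alpha(1-\alpha)F$, and $w_m/N=w(m/N)+O(1/N)$. Comparing Riemann sums with integrals gives
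$$\Phi_k^H\Gamma\Phi_k/N=\alpha(1-\alpha)\operatorname{diag}(1,|F''(0)|)+O(1/N).$$
In the same way, for $\theta=t_k+s/N$,
$$\Phi_k^He(\theta)=d(s)+O\Big(\frac{1+|s|}N\Big),\qquad\Psi_k^He(\theta)=f(s)+O\Big(\frac{1+|s|}N\Big).$$

Consider the windows $|\theta-t_k|\le N^{-3/4}$. They are disjoint for large $N$, by (3). Under (R1), replacing the discrete kernels by $f$ and $d$ inside the $k$-th window changes $Z_k$ by $N^{-1/2+o(1)}$. By (R1) and the localisation of $\Phi_k$ and $\Psi_k$, the samples outside that window contribute at most $N^{-1/4+o(1)}$ to $Z_k$ and $S_k$.

The windows have total length $p=2KN^{-3/4}\to0$. The laws $\operatorname{Binomial}(L,p)$ and $\operatorname{Poisson}(Lp)$ are within total variation distance $p$ [13]. Given their number, the samples in the windows are independent and uniform there. With probability at least $1-p$, the rescaled samples can thus be made to coincide with $K$ independent Poisson processes of intensity $\lambda$ on $[-N^{1/4},N^{1/4}]$.

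Extend these processes independently to $\mathbb R$. The added points contribute $O(N^{-1/4})$ in expected norm to each $\mathsf Z^{(k)}$ and $\mathsf S^{(k)}$. Markov's inequality and a union bound over $k$ complete the proof. ■
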